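\documentclass[onecolumn,aps,amsmath,amssymb,nofootinbib,11pt]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\coT}{\bar{\mathcal T}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}
\title{A pseudoforest expansion of two-body partition functions and the computational threshold at non-backtracking radius one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when a classical two-body partition function, with finitely many spin values and non-negative weights, can be evaluated by expanding around a tree-like reference system. Let $\rho$ be the spectral radius of the non-backtracking matrix of the interaction graph, weighted by the Birkhoff coefficients of the interactions. For $\rho\le1$ we construct an exact expansion whose terms are partition functions on a subgraph with at most one cycle per component, and we prove that a Monte Carlo over these terms relaxes in polynomial time. This gives a fully polynomial randomized approximation scheme on the whole region $\rho\le 1$, boundary included, with no bound on the degrees, the number of spin values, the fields or the interactions. Conversely, for every weighted graph with $\rho>1$, approximation is NP-hard for frustrated Ising models on its finite covers, with couplings bounded by the given weights and any fixed lower bound on the girth. As an application we find the exact worst-case boundary for a forest of maximum degree $\Delta$ and coupling $J$ perturbed by extra edges of bounded degree. As the perturbation vanishes, this boundary tends to the Kesten--Stigum point $(\Delta-1)\tanh^2J=1$.
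\end{abstract}

\maketitle

\section{Introduction}
A two-body partition function on a tree can be computed in polynomial time at every temperature. It is therefore natural to treat a graph with cycles as a perturbation of a tree, as in the loop calculus of Chertkov and Chernyak \cite{chertkov}. Caravelli \cite{caravelli} developed this point of view for general bounded two-body Hamiltonians. He proposed that sparse graphs have a ``forest phase'', in which the model is easy to solve and which depends only on the graph and on the size of the interactions. He also organized the expansion around a reference spanning tree, and suggested evaluating it by a Monte Carlo over subtrees. We ask how far such a phase can extend, and whether a Monte Carlo of this kind works throughout it.

A candidate for the boundary comes from belief propagation. Mooij and Kappen \cite{mooij} proved that it converges when a weighted non-backtracking matrix has spectral radius $\rho<1$. This alone does not give the partition function to a prescribed accuracy. Algorithms that do have been obtained from Weitz's self-avoiding walk method \cite{weitz,gamarnik,ssy}. The closest result is that of Li and Yang \cite{liyang}, who give a deterministic scheme when the connective constant times the largest Birkhoff coefficient is bounded by a constant smaller than one. Its exponent depends on the distance to this threshold and on the number of spin values. Efthymiou \cite{efthymiou} proved rapid mixing for two-spin models strictly below a non-backtracking threshold, assuming bounded degrees and a normality condition. Polynomial mixing exactly at a threshold is known for Ising ferromagnets obeying a mean-field bound \cite{bd}, and for two-spin systems at the uniqueness point of the regular tree \cite{ccyz,cjmyz}. On the other side, antiferromagnetic two-spin systems are hard beyond that point \cite{sly,slysun,gsv}.

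In this paper we give one randomized algorithm, with one polynomial running time, for all models with $\rho\le1$. We also show that no weighted graph with $\rho>1$ can be added to this region together with its covers, unless $\mathrm{NP}=\mathrm{RP}$.

The algorithm combines auxiliary edge variables \cite{es} with cutset sampling \cite{bidyuk}. Its analysis reveals variables one at a time, as in spectral independence and localization schemes \cite{alo,ce}. The difficulty is that at $\rho=1$ correlations need not be summable, and revealing variables in an arbitrary order need not improve them. We choose the order according to the observable, in such a way that every loss of variance is matched by a decrease of a weighted count of walks. This count is only polynomially large.

Sec.~II states the results. Sec.~III constructs the expansion and Sec.~IV analyzes the Monte Carlo. Sec.~V proves hardness, and Sec.~VI contains applications.

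\section{Main Results}
Let $\G=(V,E)$ be a simple graph with $N\ge2$ vertices, and let
\begin{equation}
\Z=\sum_{\sigma\in\{1,\dots,q\}^V}\ \prod_{u\in V}\lambda_u(\sigma_u)\prod_{uv\in E}K_{uv}(\sigma_u,\sigma_v),
\end{equation}
with $\lambda_u\ge0$ and $K_{uv}=e^{\beta H_{uv}}\ge0$. The kernels may differ from edge to edge, need not be symmetric, and may have zero entries.

\medskip\noindent\textbf{Definition 1.} The \emph{Birkhoff coefficient} of a positive matrix is
\begin{equation}
t(K)=\tanh\Big(\frac14\max_{a,a',b,b'}\log\frac{K(a,b)K(a',b')}{K(a,b')K(a',b)}\Big),
\end{equation}
and $t(K)=1$ if $K$ has a zero entry. We call the fraction a \emph{cross ratio}. A weighted graph $(\G,t)$, with $t\in[0,1]^E$, \emph{carries} a model if $t(K_e)\le t_e$ for all $e$. Its \emph{radius} $\rho=\rho(t)$ is the spectral radius of the matrix on oriented edges
\[
B_{(u\to v),(v'\to w)}=t_{uv}\,\mathbf 1[v=v',\ w\ne u].
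\]

The Ising kernel $e^{J\sigma\sigma'}$ has coefficient $\tanh|J|$, and $|H_e|\le\bar H$ implies $t(K_e)\le\tanh(\beta\bar H)$. The radius is increasing in the weights and vanishes on forests. A \emph{pseudoforest} is a graph with at most one cycle in each component. Partition functions and samples on a pseudoforest are obtained in polynomial time, by conditioning on one spin in each component and using the tree recursion.

\begin{itemize}
\item The \emph{first result} is that an expansion around a pseudoforest can be summed whenever $\rho\le1$.
\end{itemize}

\begin{theorem}\label{th:alg}
There is an absolute constant $C_*$ such that the following holds for the models carried by weighted graphs with $\rho\le1$.

(a) There are a spanning pseudoforest $\T\subset\G$, with complementary edge set $\coT$, and an exact expansion
\begin{equation}\label{eq:exp}
\Z=\sum_{\xi\in\{0,\dots,q\}^{\coT}}\Z_\T(\xi),
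\end{equation}
in which every term is a two-body partition function on $\T$ with non-negative weights. If $\Z>0$ and $\coT\neq\emptyset$, the Markov chain that resamples one uniformly chosen coordinate of $\xi$ from the law $\Z_\T(\xi)/\Z$, given the others, has spectral gap at least $N^{-C_*}$.

(b) A single randomized algorithm, given any such model with rational weights and $\varepsilon\in(0,1)$, returns $\Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

An algorithm as in (b) is called a fully polynomial randomized approximation scheme (FPRAS). Here $q$ is part of the input, and the exponent depends on no parameter of the model.

\begin{itemize}
\item The \emph{second result} is a converse for each individual weighted graph.
\end{itemize}

An $n$-fold \emph{cover} of $(\G,t)$ replaces every vertex by a fibre of $n$ vertices, and every edge by a perfect matching between the two fibres, with the same weight. Covers have the same radius as $\G$. We write $L^*$ for the minimum cycle length.

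\begin{theorem}\label{th:hard}
Fix a finite weighted graph with $\rho>1$ and an integer $L$. There is $c>0$ such that it is NP-hard to approximate $\Z$ within a factor $e^{cN}$ for zero-field Ising models, with couplings of either sign, carried by its $N$-vertex covers with $L^*\ge L$.
\end{theorem}

Together the two theorems give a dichotomy. Take any class of finite weighted graphs closed under finite covers, and consider all the models that it carries. If every member has $\rho\le1$, there is an FPRAS. Otherwise approximation is NP-hard, even within an exponential factor.

\begin{itemize}
\item The \emph{third result} is the exact amount of interaction that can be added to a reference tree.
\end{itemize}

\begin{theorem}\label{th:tree}
Fix integers $\Delta\ge2$, $D\ge1$ and numbers $0\le t<1$, $0<s<1$. Consider the models whose edges split into a forest of maximum degree at most $\Delta$, with coefficients at most $t$, and a graph of maximum degree at most $D$, with coefficients at most $s$. They admit an FPRAS if
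\begin{equation}\label{eq:curve}
\frac{Ds}{1+s}\le\frac{\big(1-t\sqrt{\Delta-1}\big)_+^2}{1-t^2},
\end{equation}
where $z_+=\max(z,0)$. If (\ref{eq:curve}) fails, approximation within $e^{cN}$ is NP-hard for some $c>0$.
\end{theorem}

Thus trees of degree $\Delta$ tolerate a perturbation of size independent of $N$ exactly when $(\Delta-1)t^2<1$. This is the Kesten--Stigum, or reconstruction, threshold of the Ising model \cite{brz}. For $\Delta\geq3$ it lies beyond the uniqueness threshold $(\Delta-1)t=1$.

\section{Pseudoforest expansion for two-body partition functions}
In this section and the next we assume $\rho(t)\le1$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Non-backtracking walks}
A \emph{walk} is always oriented and non-backtracking, and a \emph{path} is a walk without repeated vertices. Given edge weights $\tau$, the weight $\tau(w)$ of a walk is the product over its steps. A single vertex is a path of weight one.

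Let $0<\tau_e<1$ and $\rho(\tau)<1$. Let $y_{uv}$ be the total weight of the walks with first step $u\to v$. Let $\chi_u=1+\sum_vy_{uv}$ be that of the walks from $u$, and $\Xi(\tau)=\sum_u\chi_u$ that of all walks. For $e=uv$ we have
\begin{equation}\label{eq:rec}
y_{uv}=\tau_e(\chi_v-y_{vu}).
\end{equation}
The walks with one marked step $u\to v$ have total weight
\begin{equation}\label{eq:pi}
\pi_e=y_{uv}(\chi_u-y_{uv})=y_{uv}y_{vu}/\tau_e,
\end{equation}
which is the same for both orientations.

\begin{lemma}\label{lem:xi}
If $\rho(t)\le1$ and $0<\theta<1$, then $\Xi(\theta t)\le2N^2/(1-\theta)$.
\end{lemma}

\noindent\emph{Proof.} We use a differential inequality, as is done for mean-field susceptibilities \cite{an}. Delete the edges of weight zero and put $\tau=\theta t$. By (\ref{eq:rec}),
\[
\chi_v-\chi_u=(1-\tau_e)\big[y_{uv}/\tau_e-(\chi_u-y_{uv})\big].
\]
If $u$ maximizes $\chi$, it follows that $y_{uv}\le\chi_u/2$ for every neighbour $v$. Hence
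\[
\theta\frac{d\Xi}{d\theta}=2\sum_e\pi_e\ge2\sum_vy_{uv}(\chi_u-y_{uv})\ge\chi_u(\chi_u-1).
\]
There is nothing to prove if $\Xi(\theta t)<2N$. Otherwise $\chi_u\ge\Xi/N\ge2$ on all of $[\theta,1)$, and so $d\Xi/d\theta\ge\Xi^2/(2N^2)$ there. Since $\Xi$ is finite on this interval, integration gives $1/\Xi(\theta t)\ge(1-\theta)/(2N^2)$. $\square$

\medskip
From now on put $\theta=1-1/(20N)$ and $\eta=1/(80N^3)$, and fix rational weights with
\[
\theta t_e+\eta/2\le\tau_e\le\theta t_e+\eta<1.
\]
Expanding the product of the factors $\theta t_e+\eta$ along each walk gives $\Xi(\tau)\le\sum_{k\ge0}\eta^k\,\Xi(\theta t)^{k+1}$. Using Lemma~\ref{lem:xi}, and the fact that a path has fewer than $N$ edges, we obtain
\begin{equation}\label{eq:tau}
\Xi(\tau)\le80N^3,\qquad t(w)\le\tfrac{20}{19}\,\tau(w)\quad\text{for every path }w.
\end{equation}
All of $y,\chi,\pi$ now refer to $\tau$. The model itself has not been changed.

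\subsection{The reference pseudoforest}
The \emph{odds} that a walk from $u$ starts along $e=uv$ are $\omega_{uv}=y_{uv}/(\chi_u-y_{uv})$. They satisfy
\begin{equation}\label{eq:odds}
\omega_{uv}=\frac{y_{uv}^2}{\pi_e},\qquad\omega_{uv}\omega_{vu}=\tau_e^2,\qquad\sum_v\frac{\omega_{uv}}{1+\omega_{uv}}<1.
\end{equation}
By the last relation, at a given vertex at most one of the odds exceeds $1$, at most two exceed $1/2$, and any two have product less than $1$.

\medskip\noindent\textbf{Definition 2.} An edge is \emph{dominant} if one of its two odds exceeds $1$, and \emph{balanced} if both exceed $1/2$. In each connected component of the graph of balanced edges, select one non-dominant edge, if there is one. The reference graph $\T$ consists of all edges that are dominant or balanced, except the selected ones. An edge of $\coT$ is \emph{strong} if $\tau_e>9/10$, and \emph{weak} otherwise.
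\medskip

Both odds of an edge of $\coT$ are at most $1$. For a strong edge both therefore exceed $0.81$.

\begin{lemma}\label{lem:ref}
The graph $\T$ is a pseudoforest. Moreover, let $e\neq e'$ be strong edges of $\coT$, and let $w$ be a path from an endpoint of $e$ to an endpoint of $e'$ that uses neither edge. Then $\tau(w)\le9/10$.
\end{lemma}

\noindent\emph{Proof.} It suffices for the first claim to assign each edge of $\T$ to one of its endpoints, injectively. The balanced components are paths and cycles. In a component with a selected edge, the remaining edges can be assigned injectively to vertices of degree two in that component. On a path, take the endpoint nearer to the selected edge, and on a cycle, go around it. Every other edge of $\T$ is dominant, and we assign it to the endpoint where its odds exceed $1$. That vertex has no second edge with odds above $1$. It was not used before, since it would then have three odds above $1/2$.

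For the second claim suppose $\tau(w)>9/10$. Let $v_0,\dots,v_k$ be the vertices of $w$, and let $e'=v_kv_{k+1}$. For $1\le i\le k$ we have $\omega_{v_iv_{i-1}}\omega_{v_iv_{i+1}}<1$, so (\ref{eq:odds}) gives
\[
\omega_{v_{i-1}v_i}>\tau_{v_{i-1}v_i}^2\,\omega_{v_iv_{i+1}}.
\]
All the forward odds along $w$ therefore exceed $0.81\,\tau(w)^2>1/2$. Starting from $e$, the same holds for the backward odds. So $e$, $w$ and $e'$ lie in one balanced component. This is impossible, because such a component contains at most one edge of $\coT$. $\square$

\subsection{Expansion in the remaining edges}
Write $e\in\coT$ as $uv$ with $\omega_{uv}\ge\omega_{vu}$, and put $r_e=\omega_{uv}\in[\tau_e,1]$. We call $u$ the \emph{anchor} of $e$.

If $e$ is weak, then $t_e\le18/19$ and $K_e$ is positive. Replace $K_e(a,b)$ by the cross ratio $K_e(a,b)K_e(1,1)/[K_e(a,1)K_e(1,b)]$ and divide by the smallest entry. The factors removed are absorbed in $\lambda_u$ and $\lambda_v$, so $\Z$ and $t(K_e)$ are unchanged. We then have
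\begin{equation}\label{eq:norm}
1\le K_e\le\Big(\frac{1+t_e}{1-t_e}\Big)^4\le1+C\tau_e .
\end{equation}
Put $c_e=1-r_e/2$ for weak edges and $c_e=0$ for strong edges. Define the shifted Mayer variable $x_e=K_e-c_e\ge0$. Then
\[
K_e(a,b)=\sum_{\xi=0}^qP(a,\xi)\,Q_e(\xi,b),
\]
where $P(a,0)=1$ and $Q_e(0,b)=c_e$, while $P(a,\xi)=\mathbf 1[a=\xi]$ and $Q_e(\xi,b)=x_e(\xi,b)$ for $\xi\ge1$. This gives (\ref{eq:exp}), with
\begin{equation}\label{eq:term}
\Z_\T(\xi)=\sum_\sigma\prod_u\lambda_u(\sigma_u)\prod_{uv\in\T}K_{uv}(\sigma_u,\sigma_v)\prod_{e=uv\in\coT}P(\sigma_u,\xi_e)\,Q_e(\xi_e,\sigma_v).
\end{equation}
Fixing $\xi_e$ turns the edge $e$ into two one-body factors, and we say that it \emph{cuts} $e$.

When $\Z>0$, the summand in (\ref{eq:term}) defines a joint law of $(\sigma,\xi)$. Under it $\sigma$ has the Gibbs law, and the $\xi_e$ are independent given $\sigma$. We will use
\begin{equation}\label{eq:aux}
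t(Q_e)\le C\frac{\tau_e}{r_e},\qquad\Pr(\xi_e\ne0\mid\sigma)\le Cr_e,\qquad\Pr(\xi_e=0\mid\sigma)\ge\frac1C\ \text{ if $e$ is weak}.
\end{equation}
For weak edges these follow from (\ref{eq:norm}), which gives $r_e/2\le x_e\le r_e/2+C\tau_e$. In particular each row of $Q_e$ is constant up to a factor $1+C\tau_e/r_e$. For strong edges the first two bounds are trivial, since $9/10<\tau_e\le r_e\le1$.

\section{Monte Carlo summation of the expansion}
\subsection{Correlations and paths}
We first need a multi-spin form of Fisher's path bound \cite{fisher}. The proof is the telescoping argument of Refs.~\cite{weitz,gamarnik} combined with Birkhoff's theorem, as in Ref.~\cite{liyang}. That theorem states that $t(K)$ is the contraction ratio of a positive matrix in Hilbert's projective metric \cite{birkhoff}. Hence $t(KK')\le t(K)t(K')$.

\begin{lemma}\label{lem:saw}
Consider a model with $\Z>0$ carried by any weighted graph, with spin sets that may depend on the vertex. Let $p$ be the joint law of the spins at $u\ne v$, and let $J^*=\sum_w\artanh t(w)$, summed over the paths from $u$ to $v$. If $J^*<\infty$, then
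\begin{equation}\label{eq:cross}
p(a,b)\,p(a',b')\le e^{4J^*}p(a,b')\,p(a',b).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} By continuity we may assume that all weights are positive. We induct on the number of vertices. Let $u_1,\dots,u_d$ be the neighbours of $u$. Let $Z_k(b)$ be the partition function on $\G-u$ with $\sigma_v=b$ and with an extra one-body factor at each $u_j$, equal to $K_{uu_j}(a,\cdot)$ for $j\le k$ and to $K_{uu_j}(a',\cdot)$ for $j>k$. The cross ratio of $p$ equals
\[
\prod_{k=1}^d\frac{Z_k(b)Z_{k-1}(b')}{Z_k(b')Z_{k-1}(b)}.
\]
If $u_k=v$, the $k$th factor is a cross ratio of $K_{uv}$. Otherwise it is a cross ratio of the matrix product $K_{uu_k}p_k$. Here $p_k$ is the joint law of the spins at $u_k$ and $v$ on $\G-u$, with all extra factors except the $k$th. By induction and Birkhoff's theorem, a quarter of its logarithm is at most
\[
\phi\Big(\sum_{w'}\artanh t(w')\Big),\qquad\phi(z)=\artanh(t_{uu_k}\tanh z),
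\]
where $w'$ runs over the paths from $u_k$ to $v$ in $\G-u$. The function $\phi$ is concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. The last expression is thus at most $\sum_{w'}\artanh\big(t_{uu_k}t(w')\big)$. Summing over $k$ gives $J^*$. $\square$

\medskip
Summing (\ref{eq:cross}) over $a'$ shows that two conditional laws of one spin, given different values of the other, differ by a factor at most $e^{4J^*}$. Hence
\begin{equation}\label{eq:cond}
|p(a|b)-p(a|b')|\le\tanh(2J^*)\big[p(a|b)+p(a|b')\big],\qquad\tanh(2J^*)\le2\sum_wt(w).
\end{equation}
Both inequalities also hold when $J^*=\infty$.

The \emph{maximal correlation} of two finite random variables is the largest correlation coefficient between a function of one and a function of the other. Its square is the second eigenvalue of the Markov kernel that goes from the first variable to the second and back. Therefore
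\begin{equation}\label{eq:dob}
(\text{maximal correlation})^2\le\delta\,\delta',
\end{equation}
where $\delta$ is the largest total variation distance between two conditional laws of the first variable given the second, and $\delta'$ is the same with the roles exchanged.

Fix a set $S\subset\coT$ of cut edges. For distinct $e,e'\in\coT\setminus S$ define
\begin{equation}\label{eq:gamma}
\Gamma_{ee'}=\sum_{v\in e,\ v'\in e'}\sqrt{\omega_{vu}\,\omega_{v'u'}}\ \sum_{w:v\to v'}\tau(w).
\end{equation}
Here $u,u'$ are the other endpoints of $e,e'$, and $w$ runs over the paths using no edge of $S\cup\{e,e'\}$. Put $\Gamma_{ee}=1$. The matrix $\Gamma$ is symmetric.

Let $\mathbb P_{uv}$ be the law of a random walk with first step $u\to v$, chosen proportionally to its weight. It begins with $e$, then $w$, then $v'\to u'$ with probability $\tau_e\tau(w)y_{v'u'}/y_{uv}$. By (\ref{eq:pi}) and (\ref{eq:odds}),
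\begin{equation}\label{eq:prob}
\sqrt{\omega_{vu}\omega_{v'u'}}\ \tau(w)=\sqrt{\pi_e/\pi_{e'}}\ \,\mathbb P_{uv}(\text{the walk begins with }e,w,e').
\end{equation}
For each orientation of $e$ these events are disjoint, because they describe the walk up to its first use of $e'$. So $\Gamma_{ee'}\le2\sqrt{\pi_e/\pi_{e'}}$, and by symmetry $\Gamma_{ee'}\le2$.

\begin{lemma}\label{lem:corr}
Given any value of $\xi_S$ of positive probability, the maximal correlation of $\xi_e$ and $\xi_{e'}$ is at most $\min(C\Gamma_{ee'},\kappa)$, where $\kappa<1$ is an absolute constant.
\end{lemma}

\noindent\emph{Proof.} Sum over the other uncut auxiliary variables. We obtain a two-body model on $\G-S$ in which $e$ and $e'$ are subdivided by vertices with spins $\xi_e$ and $\xi_{e'}$. The edge from $\xi_e$ to an endpoint $v$ of $e=uv$ has coefficient at most $C\sqrt{\omega_{vu}/r_e}$. Indeed, the square root equals $1$ at the anchor, and equals $\tau_e/r_e$ at the other endpoint, where (\ref{eq:aux}) applies. By (\ref{eq:tau}), the paths from $\xi_e$ to $\xi_{e'}$ have total weight at most $C\Gamma_{ee'}/\sqrt{r_er_{e'}}$.

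The total variation distance between two laws of $\xi_e$ is at most the sum of their absolute differences at the non-zero values. So (\ref{eq:aux}) and (\ref{eq:cond}) give
\[
\delta\le Cr_e\frac{\Gamma_{ee'}}{\sqrt{r_er_{e'}}},\qquad\delta'\le Cr_{e'}\frac{\Gamma_{ee'}}{\sqrt{r_er_{e'}}},
\]
and the first bound follows from (\ref{eq:dob}).

If one of the two edges is weak, the last bound in (\ref{eq:aux}) gives $\delta\delta'\le1-1/C$. If both are strong, Lemma~\ref{lem:ref} and (\ref{eq:tau}) show that every path from $\xi_e$ to $\xi_{e'}$ has weight at most $18/19$. These weights have sum at most $C\Gamma_{ee'}\le C$. Thus $J^*\le C$, and (\ref{eq:cond}) gives $\delta\le\tanh(2C)<1$. $\square$

\subsection{Cuts and the loss of variance}
Fix a non-constant function $f(\xi)$ and put $\mathcal V(S)=\E\Var(f\mid\xi_S)$. When $\mathcal V(S)>0$, the fraction of variance lost by cutting one more edge is
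\[
a_e=1-\mathcal V(S+e)/\mathcal V(S).
\]
Let $A\subset\coT\setminus S$ be non-empty, and let $e=uv\in A$. For a walk with law $\mathbb P_{uv}$, let $\ell$ count the steps in $A$ made before any step in $S$. Let $\ell^0$ count those which also precede the second use of $e$ in either direction. Both counts include the first step. Call their means $h_{uv}$ and $h^0_{uv}$, and put $n_e=h^0_{uv}+h^0_{vu}$.

\begin{lemma}\label{lem:loss}
We have $\sum_{e\in A}a_e/n_e\le C$. Also $a_e+a_{e'}\le1+\kappa$ for distinct $e,e'\in\coT\setminus S$.
\end{lemma}

\noindent\emph{Proof.} Each event in (\ref{eq:prob}) with $e'\in A$ identifies a different step counted by $\ell^0$, other than the first. Hence
\[
\sum_{e'\in A}\Gamma_{ee'}\sqrt{\pi_{e'}/\pi_e}\le n_e.
\]
Using $2z_ez_{e'}\le z_e^2\sqrt{\pi_{e'}/\pi_e}+z_{e'}^2\sqrt{\pi_e/\pi_{e'}}$, we get $\sum_{e,e'\in A}\Gamma_{ee'}z_ez_{e'}\le\sum_{e\in A}n_ez_e^2$ for every real vector $z$.

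Put $\bar f=f-\E[f|\xi_S]$ and $g_e=\E[\bar f|\xi_S,\xi_e]$. In $L^2$ we have $\|\bar f\|^2=\mathcal V(S)$ and $\langle\bar f,g_e\rangle=\|g_e\|^2=a_e\mathcal V(S)$. Apply Lemma~\ref{lem:corr} given $\xi_S$, and then the Cauchy--Schwarz inequality over $\xi_S$. For $e\ne e'$ this gives
\[
|\langle g_e,g_{e'}\rangle|\le\min(C\Gamma_{ee'},\kappa)\,\|g_e\|\,\|g_{e'}\|.
\]
Let $g=\sum_{e\in A}g_e/n_e$ and $\Sigma=\sum_{e\in A}\|g_e\|^2/n_e$. Then $\|g\|^2\le C\Sigma$, so
\[
\Sigma=\langle\bar f,g\rangle\le\sqrt{C\,\Sigma\,\mathcal V(S)}.
\]
This is the first claim. The same argument with $g=g_e+g_{e'}$ gives the second. $\square$

\subsection{Cuts and the sum over walks}
For $S,A\subset\coT$ define
\[
\Phi(S,A)=\sum_w\tau(w)\ \#\{i\le j:\ w_i,w_j\in A,\ \ w_k\notin S\text{ for }i\le k\le j\},
\]
where $w$ runs over all walks and $w_i$ is the edge used at step $i$. This quantity is decreasing in $S$, increasing in $A$, and unaffected by the elements of $A\cap S$. A walk with two marks is a concatenation of three walks, and a single edge has weight at least $\eta/2$. So if $A\not\subset S$,
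\begin{equation}\label{eq:range}
\eta/2\le\Phi(S,A)\le(80N^3)^3.
\end{equation}
The steps in $S$ split a walk into segments, and a segment with $m$ steps in $A$ contributes $m(m+1)/2$ pairs. It follows that
\begin{equation}\label{eq:sub}
\Phi(S,A\cup A')\le2\Phi(S,A)+2\Phi(S,A').
\end{equation}

The next lemma is the counterpart of Lemma~\ref{lem:loss}, with the same weights $1/n_e$ and the opposite inequality.

\begin{lemma}\label{lem:gain}
Let $A\subset\coT\setminus S$ be non-empty, and put $b_e=1-\Phi(S+e,A)/\Phi(S,A)$. Then $\sum_{e\in A}b_e/n_e\ge1/4$.
\end{lemma}

\noindent\emph{Proof.} The walks with a marked step $u\to v$ along $e$ have total weight $\pi_e$. After normalization, the future and the reversed past of the mark, each including the marked step, are independent with laws $\mathbb P_{uv}$ and $\mathbb P_{vu}$.

Cutting $e$ destroys exactly those counted pairs $(i,j)$ for which $e$ is used at some step $k\in[i,j]$. Mark the first such $k$. The number of choices of $i$ is then $\ell^0$ of the reversed past, and the number of choices of $j$ is $\ell$ of the future. Thus
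\begin{equation}\label{eq:drop}
b_e\,\Phi(S,A)=\pi_e\big(h^0_{vu}h_{uv}+h^0_{uv}h_{vu}\big)\ge n_e\,\pi_e\min(h_{uv},h_{vu}).
\end{equation}
Now consider a segment with $m$ steps in $A$. At the $k$th of these, the values of $\ell$ for the reversed past and the future are $k$ and $m+1-k$. The minimum of two means is at least the mean of the minimum. Summing over all marked steps in $A$, in both orientations, we find
\[
2\sum_{e=uv\in A}\pi_e\min(h_{uv},h_{vu})\ge\sum_w\tau(w)\sum_{\rm segments}\ \sum_{k=1}^m\min(k,m+1-k)\ge\frac12\Phi(S,A),
\]
because the innermost sum is $\lfloor(m+1)^2/4\rfloor\ge m(m+1)/4$. Together with (\ref{eq:drop}) this proves the lemma. $\square$

\subsection{Spectral gap and evaluation of $\Z$}
\noindent\emph{Proof of Theorem~\ref{th:alg}(a).} We cut all edges of $\coT$ but one, in an order depending on $f$. At each step we avoid the edge that would lose the most variance. To allow for this exclusion we use the potential
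\[
\Psi(S)=\Phi(S,\coT)\cdot\min_{d\in\coT}\Phi(S,\coT-d).
\]
Both factors are decreasing in $S$.

Suppose that $\mathcal V(S)>0$ and at least three edges are uncut. Let $e_*$ maximize $a_e$. By Lemma~\ref{lem:loss}, every other uncut edge has $a_e\le(1+\kappa)/2$. Apply Lemmas~\ref{lem:loss} and \ref{lem:gain} with $A=\coT\setminus(S+e_*)$. Comparing the two sums, some $e\in A$ has $a_e\le Cb_e$. Since $a_e$ is bounded away from one,
\begin{equation}\label{eq:step1}
\mathcal V(S+e)/\mathcal V(S)=1-a_e\ge\exp(-Cb_e).
\end{equation}
We claim that
\begin{equation}\label{eq:step2}
\Psi(S+e)/\Psi(S)\le1-b_e/4.
\end{equation}
If $d=e_*$ attains the minimum in $\Psi(S)$, the second factor decreases by a fraction at least $b_e$. Otherwise let $d\ne e_*$ attain it. Then
\[
\Phi(S,\{e_*\})\le\Phi(S,\coT-d)\le\Phi(S,\coT-e_*)=\Phi(S,A),
\]
and (\ref{eq:sub}) gives $\Phi(S,\coT)\le4\Phi(S,A)$. Every pair lost by $\Phi(S,A)$ on cutting $e$ is also lost by $\Phi(S,\coT)$. So the first factor decreases by a fraction at least $b_e/4$, and (\ref{eq:step2}) holds.

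By (\ref{eq:step1}) and (\ref{eq:step2}), the ratio $\mathcal V/\Psi^{C}$ does not decrease in this step, for a suitable absolute $C$. Start from $S=\emptyset$ and repeat while at least three edges are uncut. By (\ref{eq:range}), $\Psi$ decreases in total by a factor at most $N^C$, and hence so does $\mathcal V$. When two edges remain, cut the one with the smaller $a_e$, which costs a factor at most $2/(1-\kappa)$. The last uncut edge $e$ satisfies
\[
\E\Var(f\mid\xi_{\coT-e})\ge N^{-C}\Var f .
\]
The Dirichlet form of the chain is the average of the left side over the fewer than $N^2$ edges of $\coT$. This proves the bound on the gap. $\square$

\medskip\noindent\emph{Proof of Theorem~\ref{th:alg}(b).} Take $t_e=t(K_e)$. The edges whose kernel has a zero form a pseudoforest. Indeed, they have weight one, and two cycles in one component would make the number of walks grow exponentially, giving $\rho>1$. We can therefore decide in polynomial time whether $\Z>0$, and if so find a configuration $\sigma$ of positive weight.

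Choose the $\tau_e$ with $O(\log N)$ bits and solve the linear system $y=\tau+B(\tau)y$ exactly. This determines $\T$ and the expansion. Every term is a rational number of polynomial bit length and is computable in polynomial time. Start the chain with each $\xi_e$ equal to the spin of $\sigma$ at its anchor. This state has positive probability $p_0$, and $\log(1/p_0)$ is polynomial in the input length.

The transition operator is an average of orthogonal projections, so its spectrum is non-negative. After $O\big(N^{C_*}\log(1/(p_0\varepsilon'))\big)$ steps the chain is within $\varepsilon'$ of equilibrium in total variation. Sampling the spins on $\T$ given $\xi$ then gives a Gibbs sample with the same error.

Fixing a spin changes only a one-body weight, so the sampler also applies to all conditioned models. The reduction from counting to sampling \cite{jvv} finishes the proof: fix the spins one at a time to their empirically most frequent values, and divide the weight of the resulting configuration by the product of the estimated conditional probabilities. $\square$

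\section{Hardness beyond the forest phase}
We follow Sly's strategy of using ordered phases to encode a maximum cut \cite{sly,slysun}. On an arbitrary weighted graph we have no description of these phases, and we use de Finetti's theorem in its place.

\subsection{The Bethe Hessian}
For weights $t_e<1$ define a symmetric matrix $M=M(t)$ by
\begin{equation}\label{eq:M}
z^{\sf T}Mz=\sum_uz_u^2+\sum_{e=uv}\frac{t_e^2(z_u^2+z_v^2)-2t_ez_uz_v}{1-t_e^2}.
\end{equation}
Its relation to $B$ is well known \cite{watanabe,saade}. We derive the form that we need.

\begin{lemma}\label{lem:hess}
(i) If all $t_e<1$ and $\rho(t)\le1$, then $M(t)$ is positive semidefinite.

(ii) If $\rho(t)>1$, there is a connected subgraph $\G_0$ with rational weights $0<t'_e<t_e$, whose matrix $B$ is irreducible and whose matrix $M(t')$ has a negative eigenvalue.
\end{lemma}

\noindent\emph{Proof.} Any solution of (\ref{eq:rec}) satisfies
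\begin{equation}\label{eq:solve}
y_{uv}=\frac{\tau_e(\chi_v-\tau_e\chi_u)}{1-\tau_e^2},\qquad(M(\tau)\chi)_u=\chi_u-\sum_vy_{uv}.
\end{equation}
For (i), take $\tau=\theta t$ with $0\leq\theta<1$, and multiply the weight of each walk by the value of an arbitrary vector $z$ at its last vertex. The resulting sums obey (\ref{eq:rec}) and $\chi_u=z_u+\sum_vy_{uv}$. So $M(\theta t)\chi=z$, and $M(\theta t)$ is invertible. Since $M(0)=I$, the claim follows by continuity.

For (ii), delete the edges of weight zero and then repeatedly delete leaves. This does not change the traces of the powers of $B$. Some remaining component $\G_0$ has radius $\rho>1$. It has minimum degree at least two and is not a cycle, so its matrix $B$ is irreducible \cite{glover}. Let $y>0$ be the Perron vector, and put $\chi_u=\sum_vy_{uv}$ and $\tau=t/\rho$. Then (\ref{eq:rec}) holds and $M(\tau)\chi=0$. By (\ref{eq:solve}), at fixed $\chi$,
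\[
\frac{\partial}{\partial\tau_e}\chi^{\sf T}M\chi=-\frac{2(\chi_u-\tau_e\chi_v)(\chi_v-\tau_e\chi_u)}{(1-\tau_e^2)^2}=-\frac{2y_{uv}y_{vu}}{\tau_e^2}<0 .
\]
Take $t'$ slightly larger than $\tau$. $\square$

\subsection{Covers with long-range order}
Let $(\G,t)$ and $L$ be as in Theorem~\ref{th:hard}. Constants may now depend on them. Every finite graph has a finite cover with $L^*\ge L$, by residual finiteness of free groups. We replace $\G$ by such a cover, so that all further covers have $L^*\ge L$.

We write Ising kernels as $1+t'\sigma\sigma'$, with coefficient $|t'|$, and take $\lambda=1/2$. Call a graph \emph{admissible} if it has a homomorphism to $\G$ that is injective on each neighbourhood. An admissible graph on $n$ vertices is a subgraph of an $n$-fold cover: pad each fibre to size $n$ and complete each partial matching. Giving coupling zero to the new edges leaves $\Z$ unchanged. It therefore suffices to prove hardness on admissible graphs, with couplings bounded by the weights of their images.

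Take $\G_0$ and $t'$ from Lemma~\ref{lem:hess}, and $z$ with $z^{\sf T}Mz<0$. Choose an edge $e_0=u_0v_0$ on a cycle of $\G_0$. Form $\G_1$ from $j$ copies of $\G_0-e_0$ by joining $u_0$ in each copy to $v_0$ in the next, with coupling $t'_{e_0}$. Repeating $z$ on each copy gives the form (\ref{eq:M}) the value $j\,z^{\sf T}Mz+O(1)$. Fix $j$ so that this is negative. The graph $\G_1=(V_1,E_1)$ is connected and admissible. The last copy $o$ of $u_0$ has no edge above $e_0$. In a cover of $\G_1$, we call the vertices above $o$ \emph{terminals}.

\begin{lemma}\label{lem:order}
There is $\gamma>0$ such that, for all large $n$, the ferromagnet with couplings $t'$ on some $n$-fold cover of $\G_1$ has at least $\gamma n$ terminals with pairwise correlations at least $\gamma$.
\end{lemma}

\noindent\emph{Proof.} Ruozzi \cite{ruozzi} proved that the partition function of an Ising ferromagnet is at least its Bethe approximation. In our normalization, for any laws $\nu_e$ on pairs of spins with consistent one-spin marginals $\nu_u$,
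\[
\log\Z\ge-\sum_e\mathrm{KL}\Big(\nu_e\,\Big\|\,\frac{1+t'_e\sigma\sigma'}4\Big)+\sum_u(\deg u-1)\,\mathrm{KL}\Big(\nu_u\,\Big\|\,\frac12\Big).
\]
For $\nu_{uv}=(1+m_u\sigma+m_v\sigma'+t'_{uv}\sigma\sigma')/4$, the right side is $-\frac12m^{\sf T}Mm+O(|m|^3)$. On $\G_1$ it therefore takes a value $\varphi>0$. Using the same laws on a cover shows that every $n$-fold cover has $\Z\ge e^{n\varphi}$.

Now choose the matchings of the cover independently and uniformly. Fix a configuration, and let $m_u$ denote its average spin on the fibre of $u$. A uniform permutation of the spins above $v$ is a sequence of independent spins of mean $m_v$, conditioned on an event of probability at least $1/(n+1)$. The expected product of the kernels above $uv$ is thus at most
\[
(n+1)\prod_{i\text{ above }u}(1+t'_{uv}\sigma_im_v)\le(n+1)\,e^{nt'_{uv}m_um_v}.
\]
Choose $\zeta>0$ with $|E_1|\zeta^2=\varphi/2$. The configurations with all $|m_u|\le\zeta$ contribute at most $(n+1)^{|E_1|}e^{n\varphi/2}$ to the expectation of $\Z$. For large $n$, in some cover they have Gibbs probability at most $1/2$. In that cover $\langle m_u^2\rangle\ge2\gamma_1$ for some $u$, where $\gamma_1=\zeta^2/(4|V_1|)$.

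It follows that some vertex above $u$ has correlation at least $\gamma_1$ with at least $\gamma_1n$ vertices above $u$. Lifting a fixed path from $u$ to $o$ joins these vertices to distinct terminals. Griffiths' inequalities give $\langle\sigma_a\sigma_c\rangle\ge\langle\sigma_a\sigma_b\rangle\langle\sigma_b\sigma_c\rangle$, and $\langle\sigma_a\sigma_b\rangle\ge t'_{ab}$ on edges. These terminals therefore have pairwise correlations at least $(\gamma_1\prod_{e\in E_1}t'_e)^2$. $\square$

\begin{lemma}\label{lem:finetti}
There is a symmetric probability measure $\mu\ne\delta_0$ on $[-1,1]$ such that, for every $k$, the law
\begin{equation}\label{eq:mix}
\int\prod_{i=1}^k\frac{1+m\sigma_i}2\,d\mu(m)
\end{equation}
is a limit of joint laws of $k$ distinct terminals in finite covers of $\G_1$.
\end{lemma}

\noindent\emph{Proof.} Colour each set $I$ of at most $k$ of the terminals in Lemma~\ref{lem:order} by the integer $\lfloor k\langle\prod_{i\in I}\sigma_i\rangle\rfloor$. By Ramsey's theorem, for large $n$ there are $k$ terminals on which the colour depends only on $|I|$. Let $k\to\infty$ along a subsequence on which all moments converge. The limit is an exchangeable law on $\{\pm1\}^{\mathbb N}$, so by de Finetti's theorem its marginals have the form (\ref{eq:mix}). Its odd moments vanish and $\int m^2d\mu\ge\gamma$. $\square$

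\subsection{Reduction from the maximum cut}
\noindent\emph{Proof of Theorem~\ref{th:hard}.} For a cubic graph $Y$ on $p$ vertices put
\[
U=\max_{\alpha\in\{\pm1\}^p}\Big(-\sum_{ij\in Y}\alpha_i\alpha_j\Big)=2\,\mathrm{MaxCut}(Y)-\frac{3p}2.
\]
For some $\varepsilon_0>0$ it is NP-hard to estimate $U$ within $\varepsilon_0p$ \cite{berman}.

We will choose a small rational $s\in(0,1/2)$ and then a large integer $k$, both independent of $Y$. By Lemma~\ref{lem:finetti}, fix a cover $\G_2$ of $\G_1$ with $3k$ terminals whose law is within $3^{-3k}/2$ of the mixture, in total variation. Take one copy of $\G_2$ for each vertex of $Y$. For each edge of $Y$, join $k$ pairs of terminals of the two copies by new paths, using each terminal once.

These paths are chosen as follows. By irreducibility, $\G_0$ has a walk starting with $u_0\to v_0$ and ending with $v_0\to u_0$. Map each new path along this walk. Terminals have no edge above $e_0$, so the resulting graph $X$ is admissible. For small $s$ we can choose the couplings on each path, within the allowed bounds, to have product $-s$. Summing over its interior spins then gives the kernel $1-s\sigma\sigma'$.

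The ratio $R=\Z(X)/\Z(\G_2)^p$ is the expectation of the product of these kernels over independent copies of $\G_2$. As a function of the terminals of one copy, the product varies by a factor at most $3^{3k}$. Replacing their law by the mixture thus changes the expectation by a factor between $1/2$ and $2$. Doing this for every copy gives $|\log R-\log R'|\le p$, where
\[
R'=\int\prod_{ij\in Y}(1-sm_im_j)^k\prod_id\mu(m_i).
\]
Let $m_*>0$ be the largest point of the support of $\mu$, and let $\mu_s=\mu([m_*-s,m_*])>0$. Since $\log(1-z)\le-z$, and a multilinear function on a cube is largest at a corner,
\[
\log R'\le ksm_*^2U.
\]
For a lower bound, restrict each $m_i$ to within $s$ of $\alpha_im_*$, for an optimal $\alpha$. Using $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, we get
\[
\log R'\ge ksm_*^2U-\tfrac92pks^2+p\log\mu_s.
\]
Therefore
\[
\Big|\frac{\log R}{ksm_*^2}-U\Big|\le p\,\Big(\frac{9s}{2m_*^2}+\frac{1+\log(1/\mu_s)}{ksm_*^2}\Big).
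\]
Choose $s$ and then $k$ so that the right side is at most $\varepsilon_0p/2$. The graph $\G_2$ is now fixed, so $X$ and its completion to a cover have $O(p)$ vertices and are built in polynomial time. For small $c$, an estimate of $\log\Z$ within $cN$ determines $U$ within $\varepsilon_0p$. $\square$

\section{Application}
\subsection{A reference tree with added cycles}
\noindent\emph{Proof of Theorem~\ref{th:tree}.} Put $b=\Delta-1$. A determinant calculation shows that, for $\alpha,\alpha'\in[0,1]$, the term of an edge in (\ref{eq:M}) is at least $-\alpha z_u^2-\alpha'z_v^2$ whenever
\begin{equation}\label{eq:cert}
\alpha\alpha'\ge t_e^2(1-\alpha)(1-\alpha').
\end{equation}
Suppose that (\ref{eq:curve}) holds, so that $t\sqrt b<1$. Root each tree at a vertex of degree at most one. On a forest edge, take at the child and at the parent respectively
\[
\alpha=\frac{t\sqrt b-t^2}{1-t^2},\qquad\alpha'=\frac{t/\sqrt b-t^2}{1-t^2}.
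\]
On the other edges take $s/(1+s)$ at both ends. Then (\ref{eq:cert}) holds for the given weights and for all smaller ones. The numbers at one vertex have sum at most
\[
\alpha+b\alpha'+\frac{Ds}{1+s}=1-\frac{(1-t\sqrt b)^2}{1-t^2}+\frac{Ds}{1+s}\le1.
\]
So $M$ is positive semidefinite on every subgraph and for all smaller weights. Lemma~\ref{lem:hess}(ii) gives $\rho\le1$, and Theorem~\ref{th:alg} applies.

Suppose that (\ref{eq:curve}) fails. Take $D+1$ copies of a complete $b$-ary tree with weights $t$. Join the copies of each vertex by a complete graph with weights $s$. Put $z_u=r^{\,\mathrm{depth}(u)}$, where $r=\max(t,b^{-1/2})$, and let $\Sigma$ be the sum of $z_u^2$ over one tree. For a child $u$ of $v$, the term $z_u^2$ and the term of the edge $uv$ add up to $(z_u-tz_v)^2/(1-t^2)$. Hence
\[
\frac{z^{\sf T}Mz}{D+1}=1+\frac{(1-t\sqrt b)_+^2}{1-t^2}\,(\Sigma-1)-\frac{Ds}{1+s}\,\Sigma .
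\]
Since $br^2\ge1$, the sum $\Sigma$ diverges with the depth, and the form becomes negative. By Lemma~\ref{lem:hess}(i) this graph has $\rho>1$. A cover of a forest is a forest, so all its covers are in the class, and Theorem~\ref{th:hard} applies. $\square$

\subsection{Examples}
Let $|H_e|\le\bar H$. On a graph of maximum degree $\Delta$, the row sums of $B$ show that Theorem~\ref{th:alg} applies when
\[
(\Delta-1)\tanh(\beta\bar H)\le1.
\]
Equality is allowed, and $\Delta$ and $q$ may grow with $N$.

If instead $L^*\ge2k+1$, the walks of length $k$ from a vertex have distinct endpoints, so there are at most $N$ of them. Theorem~\ref{th:alg} then applies, whatever the degrees, when
\[
\tanh(\beta\bar H)\le N^{-1/k}.
\]
In the regime of Ref.~\cite{caravelli} where $L^*$ grows as a power of $N$, this holds for every fixed $\beta\bar H$ once $N$ is large.

\section{Conclusions}
Suppose that a forest phase is required to depend only on the graph and the Birkhoff coefficients, and to be stable under finite covers. We have shown that, unless $\mathrm{NP}=\mathrm{RP}$, the largest such region in which $\Z$ can be approximated in polynomial time is $\rho\le1$. Throughout this region $\Z$ can be evaluated by a Monte Carlo over partition functions on one reference pseudoforest, which is found by solving a linear system.

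The hardness statement concerns the worst model with given coefficients. Particular models, such as zero-field Ising ferromagnets, remain tractable for $\rho>1$. Our exponent $C_*$ is large, and we have not tried to optimize it. We do not know whether a deterministic polynomial-time algorithm exists on the whole region $\rho\le1$.

\end{document}
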